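# Sharp Limits on Approximate Steepest Descent for Polyhedral Normal Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferris and Ralph showed that two cells of the normal manifold decide whether a point is stationary for the residual of a normal map. We determine how much of the steepest rate of descent can be found efficiently when the underlying set is an arbitrary polyhedron. Two cells give the fraction $1/\sqrt{1+\kappa}$ when directions are measured by a positive definite matrix of condition number at most $\kappa$. Guaranteeing any larger constant is NP-hard, even for affine functions on simplicial cones. For polyhedra accessed through projections, it also requires exponentially many projections. Two cells can be beaten, in the Euclidean norm, if the nonsmooth part of the derivative is at most $\Lambda$ times the steepest rate. For large $\Lambda$, the square of the best attainable fraction is then $\frac12+(1-\frac{\pi}{4})\Lambda^{-2}+O(\Lambda^{-3})$, both for projection methods and, unless P = NP, for polynomial time algorithms.

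## 1 Introduction

Given a nonempty polyhedral convex set $\Omega\subset\mathbb R^n$ and a continuously differentiable function $f:\mathbb R^n\to\mathbb R^n$, the variational inequality asks for $z\in\Omega$ with

$$\langle f(z),c-z\rangle\ge0,\quad\forall c\in\Omega. \tag{VI}$$

Its solutions are the projections onto $\Omega$ of the zeros of Robinson's normal map [17],

$$f_\Omega(x)\stackrel{\rm def}{=}f(\pi_\Omega(x))+x-\pi_\Omega(x).$$

One may therefore attack (VI) by reducing the residual $\theta(x)\stackrel{\rm def}{=}\frac12\|f_\Omega(x)\|^2$. This function is smooth on each cell of the normal manifold of $\Omega$, but exponentially many cells can meet at a point.

Ferris and Ralph [10, Proposition 2.3] found that two cells suffice to decide whether $x$ is stationary for $\theta$, that is, whether it is a *Gauss–Newton point*. They work with $\Omega=\mathbb R^n_+$, and observe that their characterization by the critical cone and its polar holds for every polyhedron. In [10, Section 4.1] they also consider taking the steepest direction within two cells as a search direction.

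In this paper we ask whether more work would produce a steeper direction. Let $W$ be a symmetric matrix with $I\preceq W\preceq\kappa I$, and let $\|d\|_W=\langle d,Wd\rangle^{1/2}$. The *slope* of $\theta$ at $x$ is

$$S\stackrel{\rm def}{=}\max\{-\theta'(x;d):\|d\|_W\le1\}. \tag{SD}$$

If $S>0$, the *quality* of a direction $d\neq0$ is $-\theta'(x;d)/(S\|d\|_W)$. For $\Omega=\mathbb R^n_+$ and $W=I$, problem (SD) separates by coordinates and is easily solved exactly. Our subject is general polyhedra, for which there are three main results.

(i) Two cells always contain a direction of quality $1/\sqrt{1+\kappa}$. Guaranteeing any larger constant is NP-hard. It also takes exponentially many projections for any randomized algorithm that sees the polyhedron only through projections (Theorem 3.4). The NP-hardness persists for simplicial cones, where (VI) is a complementarity problem in other coordinates (Theorem 3.5). Thus it is easy to decide whether $S=0$, but hard to estimate $S$ more closely than two cells do.

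(ii) Problem (SD) has a convex relaxation, and every rational example on which the relaxation has a gap yields both kinds of lower bound, with essentially the same gap (Theorem 3.3). The optimal constant in (i) comes from an example in the plane.

(iii) Let $W=I$ and suppose that $\|(\nabla f(\pi_\Omega(x))-I)^Tf_\Omega(x)\|\le\Lambda S$ for a given large $\Lambda$. Then $O(\Lambda^3)$ projections onto the critical cone, in any dimension, give a quality $\rho$ with

$$\rho^2\ge\frac12+\frac{1-\pi/4}{\Lambda^2}-O(\Lambda^{-3}).$$

The constant $1-\pi/4$ is best possible in both of the senses in (i) (Theorems 4.2 and 4.3).

All of these results concern the choice of one direction. They are not bounds on the number of iterations needed to solve (VI).

Section 2 introduces the relaxation and proves the guarantee for two cells. Section 3 turns gaps into lower bounds. Section 4 gives the algorithm in (iii), and ends with an example in $\mathbb R^3$ that matches it.

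Several earlier results are related to ours. The exact test of [10] also follows from the formula of Dontchev and Rockafellar [8] for regular normals to the graph of a polyhedral normal cone map. Griewank and Walther [12] give a polynomial optimality test for piecewise smooth functions with linearly independent kinks. For general piecewise affine functions, Tian and So [18] prove that testing exact or approximate Fréchet stationarity is co-NP-hard, and Ye [20] proves parameterized hardness. In those classes the exact test is already intractable, whereas for normal maps it is easy. The closest sharp threshold known to us concerns the slope of $d\mapsto-\|Bd\|_1$ for a matrix $B$. It equals $\sqrt{2/\pi}$, by Nesterov [14] and Briët, Regev and Saket [7]. We know of no earlier threshold for normal maps.

The idea of converting a gap into a lower bound follows Raghavendra [15] and Vondrák [19], who treat other problems. Our conversion uses two known facts about maximizing a norm over a convex set. A point outside a ball can be hidden from an oracle (see [6]), and two-prover games give polytopes on which the maximum is hard to approximate (see [4, 5]). We prove the versions that we need.

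We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, $\pi_C$ for the projection onto $C$, and $t_+=\max\{t,0\}$. The tangent cone to $\Omega$ at $z$ is $T_\Omega(z)$, and the polar of a closed convex cone $K$ is $K^\circ$. By Moreau's theorem, $(\pi_K(d),\pi_{K^\circ}(d))$ is the only orthogonal pair in $K\times K^\circ$ with sum $d$; we call it the *Moreau pair* of $d$. The function $\frac12\|\pi_K(\cdot)\|^2$ has gradient $\pi_K$. Rational convex quadratic programs, and hence projections onto rational polyhedra, are solvable in polynomial time [13].

## 2 Two Cells and a Convex Relaxation

### 2.1 The direction finding problem

Let $z=\pi_\Omega(x)$, and let $K=T_\Omega(z)\cap(x-z)^\perp$ be the critical cone. The directional derivative of $\pi_\Omega$ at $x$ is $\pi_K$ [9, Theorem 4.1.1]. With $a=-\nabla f(z)^Tf_\Omega(x)$ and $b=-f_\Omega(x)$, we get

$$\phi(d)\stackrel{\rm def}{=}-\theta'(x;d)=\langle a,\pi_K(d)\rangle+\langle b,\pi_{K^\circ}(d)\rangle=\langle b,d\rangle+\langle a-b,\pi_K(d)\rangle. \tag{1}$$

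In particular, $\|a-b\|$ measures the nonsmooth part of the derivative.

**Definition 2.1** *An* instance *is a quadruple $(K,a,b,W)$, where $K$ is a polyhedral cone, $b\ne0$ and $W\succeq I$. The* rate *of $d\neq0$ is $\phi(d)/\|d\|_W$, with $\phi$ given by (1).*

Every instance arises from an affine problem: take $\Omega=K$, $x=0$ and $f(z)=\langle a,z\rangle b/\|b\|^2-b$. For this problem, evaluating $\pi_\Omega$, $f_\Omega$, $\theta$ or $\theta'(0;\cdot)$ costs one projection onto $K$. We may therefore work with instances from now on.

The function $\phi$ is linear on $K$ and on $K^\circ$. These cones supply the two cells, and the slope that they reveal is

$$\hat S\stackrel{\rm def}{=}\max\{\phi(d):d\in K\cup K^\circ,\ \|d\|_W\le1\}.$$

If $\hat S>0$, a direction of rate $\hat S$ is found by maximizing $\phi(d)-\frac12\|d\|_W^2$ over each cone. For $W=I$ the two maximizers are $\pi_K(a)$ and $\pi_{K^\circ}(b)$.

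### 2.2 The relaxation

We now drop the orthogonality of the Moreau pair and charge for its violation. For $(u,v)\in K\times K^\circ$, define $D(u,v)\ge0$ by

$$D(u,v)^2\stackrel{\rm def}{=}\|u+v\|_W^2-4\langle u,v\rangle=\|u-v\|^2+\langle u+v,(W-I)(u+v)\rangle.$$

The second expression is convex, and is at least $\|u\|^2+\|v\|^2$ on $K\times K^\circ$. Hence

$$R\stackrel{\rm def}{=}\max\{\langle a,u\rangle+\langle b,v\rangle:u\in K,\ v\in K^\circ,\ D(u,v)\le1\}$$

is the value of a convex program with a compact feasible set.

**Proposition 2.2** *If $I\preceq W\preceq\kappa I$, then $\hat S\le S\le R\le\sqrt{1+\kappa}\,\hat S$.*

**Proof** The first inequality is clear. The second holds because $D(u,v)=\|u+v\|_W$ for Moreau pairs. If $D(u,v)\le1$, then $\|u+v\|_W\le1$ and $\|u-v\|\le1$, so

$$(\|u\|_W+\|v\|_W)^2\le\|u+v\|_W^2+\|u-v\|_W^2\le1+\kappa.$$

Finally, $\langle a,u\rangle+\langle b,v\rangle\le\hat S(\|u\|_W+\|v\|_W)$. □

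For orthogonal pairs this estimate is a form of Wielandt's inequality. We also need a standard bound, of Brøndsted–Rockafellar type, for nearly orthogonal pairs.

**Lemma 2.3** *Let $u\in K$, $v\in K^\circ$ and $\delta=-\langle u,v\rangle$. The Moreau pair of $u+v$ is $(u+e,v-e)$ with $\|e\|\le\sqrt\delta$. Consequently,*

$$\langle a,u\rangle+\langle b,v\rangle\le\phi(u+v)+\|a-b\|\sqrt\delta.$$

**Proof** Call the Moreau pair $(u',v')$. Then

$$-\|e\|^2=\langle u'-u,v'-v\rangle=-\langle u',v\rangle-\langle u,v'\rangle-\delta\ge-\delta.$$

Also $\phi(u+v)=\langle a,u\rangle+\langle b,v\rangle+\langle a-b,e\rangle$. □

## 3 Optimality of Two Cells

Our lower bounds hold in two models of computation.

**Definition 3.1** *A quality $\rho$ is* out of reach *on a class of instances with positive slope if both of the following hold.*

1. *Unless P = NP, no polynomial time algorithm returns a direction of quality at least $\rho$ for every rational instance in the class, with $K$ given by linear inequalities.*
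2. *There is $c>0$ with the following property for all large $n$. Let a randomized algorithm be given $a$, $b$ and $W$, and let it access $K$ only through at most $Q$ evaluations of $\pi_K$. Then, on some instance of the class in $\mathbb R^n$, it returns a direction of quality at least $\rho$ with probability at most $(Q+1)e^{-cn}$.*

Statement 2 involves no complexity assumption, and places no limit on the number of facets of $K$.

### 3.1 From gaps to lower bounds

Fix an instance $(K_0,a,b,W)$ in $\mathbb R^{n_0}$, with associated $\phi_0$, $S_0$ and $R_0$. Fix also $u_0\in K_0$ and $v_0\in K_0^\circ$ with $\langle u_0,v_0\rangle=-\tau^2$, where $\tau>0$. For a possibly empty polytope $P\subset\mathbb B\subset\mathbb R^m$, let

$$K[P]\stackrel{\rm def}{=}(K_0\times\{0\})+\operatorname{cone}\{(u_0,\tau y):y\in P\},$$

where $\operatorname{cone}\emptyset=\{0\}$. We call the instance $(K[P],(a,0),(b,0),\operatorname{diag}(W,I))$ a *lift*, and denote its slope by $S[P]$. The new coordinates can make $u_0$ and $v_0$ orthogonal at exactly the price charged by $D$, provided that $P$ reaches the unit sphere.

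**Lemma 3.2**

1. *If $P$ contains a unit vector, then $S[P]\ge(\langle a,u_0\rangle+\langle b,v_0\rangle)/D(u_0,v_0)$.*
2. *If $P\subset\epsilon\mathbb B$, then $S[P]\le S_0+\|a-b\|(\epsilon\|v_0\|/\tau)^{1/2}$.*

**Proof** Let $w\in P$ be a unit vector. For $y\in P$,

$$\langle(u_0,\tau y),(v_0,\tau w)\rangle=\tau^2(\langle y,w\rangle-1)\le0,$$

with equality at $y=w$. Since also $v_0\in K_0^\circ$, the vectors $(u_0,\tau w)$ and $(v_0,\tau w)$ form a Moreau pair for $K[P]$. Their sum has squared norm $\|u_0+v_0\|_W^2+4\tau^2=D(u_0,v_0)^2$ in the lifted metric. This proves statement 1.

For statement 2, take $d$ of norm at most 1 in the lifted metric, with Moreau pair $((u,y),(v,y'))$. Both members have Euclidean norm at most 1, and $\|u+v\|_W\le1$. Since $K_0\times\{0\}\subset K[P]$, we have $v\in K_0^\circ$. Also $u=k+tu_0$ for some $k\in K_0$ and $t\ge0$ with $\|y\|\le t\tau\epsilon$.

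From $\langle u,v_0\rangle\le-t\tau^2$ we obtain $t\le\|v_0\|/\tau^2$. Therefore

$$-\langle u,v\rangle=\langle y,y'\rangle\le\epsilon\|v_0\|/\tau.$$

Now $\phi(d)=\langle a,u\rangle+\langle b,v\rangle$ and $\phi_0(u+v)\le S_0$, so Lemma 2.3 applied to $K_0$ gives the bound. □

We use the following consequence of the PCP theorem [1] and parallel repetition [16]. A *label cover* problem consists of a bipartite graph with edge set $\mathcal E$, finite label sets $\Sigma$ and $\Sigma'$, and a map $\psi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling satisfies $e$ if $\psi_e$ sends the label of its left end to the label of its right end. For every $\epsilon>0$ there are label sets for which it is NP-hard to distinguish problems in which some labeling satisfies all edges from those in which no labeling satisfies more than a fraction $\epsilon^2$.

**Theorem 3.3** *Let $(K_0,a,b,W)$ be a rational instance, and let $s_1$ and $s_2$ be rational numbers with $S_0<s_1<s_2<R_0$. It is NP-hard to distinguish lifts of slope at most $s_1$ from lifts of slope at least $s_2$. Every quality $\rho>s_1/s_2$ is out of reach on the lifts of slope at least $s_2$.*

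**Proof** Choose a rational pair $(u_0,v_0)\in K_0\times K_0^\circ$ with

$$\langle a,u_0\rangle+\langle b,v_0\rangle>s_2D(u_0,v_0).$$

The pair is not orthogonal, because $S_0<s_2$. After multiplying $v_0$ by a rational number near 1, we may assume that $\tau$ is rational. Fix $\epsilon\in(0,1)$ so small that the bound in statement 2 of Lemma 3.2 is at most $s_1$.

Consider first a label cover problem. By taking $|\mathcal E|$ disjoint copies, we may assume that $|\mathcal E|=\ell^2$ for an integer $\ell$. Extend $\psi_e$ to a linear map $\mathbb R^\Sigma\to\mathbb R^{\Sigma'}$ by summing over preimages. Let $C$ be the cone of nonnegative vectors $y=(y_e)_{e\in\mathcal E}$, with $y_e\in\mathbb R^\Sigma$, such that

- all the blocks $y_e$ have the same coordinate sum, denoted by $\sigma(y)$;
- $y_e=y_{e'}$ whenever $e$ and $e'$ have the same left end;
- $\psi_ey_e=\psi_{e'}y_{e'}$ whenever $e$ and $e'$ have the same right end.

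Put $P=\{y\in C:\sigma(y)=1/\ell\}$. Then $P\subset\mathbb B$, and

$$K[P]=\{(u,y):y\in C,\ u-(\ell\sigma(y)/\tau)u_0\in K_0\}$$

is given by a rational linear system of polynomial size.

A labeling that satisfies all edges gives a unit vector in $P$: let $\ell y_e$ indicate the label of the left end of $e$. In this case $S[P]\ge s_2$.

Conversely, any $y\in P$ assigns a well defined probability distribution to each vertex, namely $\ell y_e$ to the left end of $e$ and $\ell\psi_ey_e$ to the right end. Draw labels independently from these distributions. Edge $e$ is satisfied with probability $\ell^2\|\psi_ey_e\|^2\ge\ell^2\|y_e\|^2$, so the expected fraction satisfied is at least $\|y\|^2$. If no labeling satisfies more than a fraction $\epsilon^2$, it follows that $P\subset\epsilon\mathbb B$ and $S[P]\le s_1$. This proves the first assertion.

When $S[P]\ge s_2$, a direction of quality at least $\rho$ has rate greater than $s_1$. This inequality can be checked in polynomial time, and no direction satisfies it when $S[P]\le s_1$. Statement 1 of Definition 3.1 follows.

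For statement 2, let $m=n-n_0$ and choose a polytope $P_0\subset\mathbb R^m$ with $\frac\epsilon2\mathbb B\subset P_0\subset\epsilon\mathbb B$. For a uniformly random unit vector $w$, let $P_w=\operatorname{conv}(P_0\cup\{w\})$. Then $S[P_0]\le s_1$, $S[P_w]\ge s_2$ and

$$K[P_w]=K[P_0]+\mathbb R_+(u_0,\tau w).$$

Fix $d$, and let $(v,y')$ be its projection onto $K[P_0]^\circ$. Because $P_0\supset\frac\epsilon2\mathbb B$,

$$\langle u_0,v\rangle+\tfrac12\tau\epsilon\|y'\|\le0.$$

If $\langle w,y'\rangle\le\frac\epsilon2\|y'\|$, then $(v,y')\in K[P_w]^\circ$, so $d$ has the same Moreau pair for both cones. By the bound on spherical caps [2, Lemma 2.2], this condition fails with probability at most $e^{-\epsilon^2m/8}$.

Now fix the random choices of the algorithm and run it on $K[P_0]$. Its queries and its output are at most $Q+1$ vectors that do not depend on $w$. Except with probability $(Q+1)e^{-\epsilon^2m/8}$, all of them have the same Moreau pairs for $K[P_w]$. In that event the run on $K[P_w]$ is identical, and its output has rate at most $s_1$. Averaging over the random choices, and then selecting $w$, gives statement 2 with $c=\epsilon^2/16$. □

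### 3.2 The optimal constant

It remains to find an instance on which Proposition 2.2 is nearly tight in the right way. A thin wedge suffices.

**Theorem 3.4** *Let $\kappa\ge1$ be rational. On instances with $S>0$ and $I\preceq W\preceq\kappa I$, two cells give quality $1/\sqrt{1+\kappa}$, and every larger constant is out of reach.*

**Proof** The guarantee is Proposition 2.2. For the lower bound, put $\chi=\sqrt{(1+\kappa)/2}$ and define $W$ on $\mathbb R^2$ by

$$\|d\|_W^2=\|d\|^2+\tfrac12(\kappa-1)(d_1-d_2)^2. \tag{2}$$

Its eigenvalues are 1 and $\kappa$. For rational $\delta\in(0,1)$, let

$$g^1=(1,0),\quad g^2=(1,\delta),\quad h^1=(-\delta,1),\quad h^2=(0,-1).$$

Take $K_0=\operatorname{cone}\{g^1,g^2\}$, so that $K_0^\circ=\operatorname{cone}\{h^1,h^2\}$. Take $a=(1,-3/\delta)$ and $b=(1/\delta,2)$. Then $\phi_0=1$ at $g^1$ and $h^1$, whose $W$-norms are at least $\chi$. Also $\phi_0=-2$ at $g^2$ and $h^2$, whose $W$-norms are at most $\sqrt2\chi$.

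The four cells on which $\phi_0$ is linear are generated by $\{g^1,g^2\}$, $\{g^1,h^2\}$, $\{h^1,g^2\}$ and $\{h^1,h^2\}$. Thus every $d$ is $s$ times a vector of the first kind plus $t$ times a vector of the second kind, with $s,t\ge0$ and $\phi_0(d)=s-2t$. The triangle inequality gives $s\chi\le\|d\|_W+\sqrt2\chi t$. Hence $S_0\le1/\chi$.

On the other hand, $D(g^1,h^1)^2=2+2\delta+\chi^2\delta^2$, so

$$R_0\ge2(2+2\delta+\chi^2\delta^2)^{-1/2}.$$

The resulting upper bound on $S_0/R_0$ tends to $1/\sqrt{1+\kappa}$ as $\delta\downarrow0$. Apply Theorem 3.3. □

### 3.3 Simplicial cones

The cones obtained from label cover have redundant constraints and need not be simple. The next result shows that the NP-hardness does not depend on such degeneracy. Note that for an invertible matrix $G$, problem (VI) on $G\mathbb R^n_+$ is the nonlinear complementarity problem for $G^Tf(G\,\cdot)$.

**Theorem 3.5** *Let $\kappa\ge1$ be rational and $\rho>1/\sqrt{1+\kappa}$. Finding a direction of quality at least $\rho$ is NP-hard on instances with $S>0$, $I\preceq W\preceq\kappa I$ and $K=G\mathbb R^n_+$, where $G$ is an integer matrix of determinant 1.*

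**Proof** Let $\mathcal A_1,\dots,\mathcal A_k$ be subsets of $\{1,\dots,m\}$, each with two or three elements. It is NP-complete to decide whether the elements can be colored red and blue so that no $\mathcal A_j$ is monochromatic [11, problem SP4].

Adjoin new indices $o,o'$ and $i_j,i'_j$ for $j=1,\dots,k$, making $\ell=m+2k+2$ indices in all. For an integer $L\ge2$, define a $(k+1)\times\ell$ matrix $X$ by

$$(Xy)_0=Ly_o,\qquad(Xy)_j=L^2\Big(y_o+y_{i_j}-\sum_{i\in\mathcal A_j}y_i\Big).$$

Define $Y$ in the same way using $o'$ and $i'_j$. Let

$$G=\begin{bmatrix}I&0&X\\0&I&0\\0&Y^T&I\end{bmatrix}.$$

Then $\det G=1$, $K^\circ=-G^{-T}\mathbb R^n_+$ and $-G^{-T}(0,0,w)=(0,Yw,-w)$. Let $W$ act by (2) on the zeroth coordinates of the first two blocks, and as the identity elsewhere.

The Moreau pair of any $d$ is $(G(s,s',y),-G^{-T}(t,t',w))$, where $(s,s',y)$ and $(t,t',w)$ are nonnegative with disjoint supports. Conversely, every pair of this form is a Moreau pair. Let $\mu$ be the sum of all entries of $s,s',t,t'$. Let $\gamma$ be an integer bounding the $W$-norms of the columns of $G$ and $G^{-T}$. As these matrices are invertible, we can choose integer vectors $a$ and $b$ so that

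$$\phi(d)=Ly_o+Lw_{o'}-2\gamma\mu.$$

The vector $d^0=(Xy,Yw,y-w)$ satisfies $\|d-d^0\|_W\le\gamma\mu$.

Suppose a proper coloring exists. Let $y$ indicate the red elements, with $y_o=1$, with $y_{i_j}\in\{0,1\}$ chosen to make $(Xy)_j=0$, and with all other entries zero. Define $w$ likewise from the blue elements and the primed indices. Taking $\mu=0$ gives

$$S\ge2L/\sqrt{2L^2+\ell}.$$

Suppose no proper coloring exists, and take any $d$. Color $i$ red when $y_i>0$. On a monochromatic set $\mathcal A_j$, either $y$ or $w$ vanishes; by symmetry assume that $y$ does. Then $L^2y_o\le(Xy)_j\le\|d^0\|_W$. The triangle inequality for (2) gives $\chi Lw_{o'}\le\|d^0\|_W+\chi Ly_o$. Since $1/\chi+2/L\le2$,

$$\phi(d)\le(1/\chi+2/L)\|d^0\|_W-2\gamma\mu\le(1/\chi+2/L)\|d\|_W.$$

The ratio of the two bounds on $S$ is less than $\rho$ when $L$ is a large constant multiple of $\ell$. A direction of quality $\rho$ would therefore decide the coloring problem. □

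## 4 Improving on Two Cells for Well Scaled Problems

In the wedge of Theorem 3.4, $\|a-b\|$ grows without bound as the gap approaches its limit. We now show that, for the Euclidean norm, such growth is necessary, and we find the leading term of the trade-off. Throughout this section $W=I$,

$$A\stackrel{\rm def}{=}1-\pi/4,$$

and $\mathcal C(\Lambda)$ is the class of instances with $S>0$ and $\|a-b\|\le\Lambda S$. Constants in $O(\cdot)$ are absolute, and "large $\Lambda$" means larger than an absolute constant.

### 4.1 A search along a quarter circle

The first part of the algorithm applies the projected gradient method to a quadratic form of the relaxation. The second part shifts the resulting pair by its multipliers, with coefficients that run along a quarter circle, and tries one direction in each cell that it samples.

**Algorithm 1.** Let an instance and $\Lambda$ be given. Put $k=\lceil\Lambda^3\rceil$ and $h=2/\Lambda^2$.

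*Part I.* Let $u^0=v^0=0$. For $j=0,\dots,2k-1$, put $g^j=u^j-v^j$ and

$$u^{j+1}=\pi_K\big(u^j+\tfrac12(a-g^j)\big),\qquad v^{j+1}=\pi_{K^\circ}\big(v^j+\tfrac12(b+g^j)\big).$$

Choose $j$ for which the step $(u^{j+1}-u^j,v^{j+1}-v^j)$ is shortest. Set $u=u^{j+1}$, $v=v^{j+1}$ and

$$p=a-g^j-2(u-u^j),\qquad q=b+g^j-2(v-v^j).$$

*Part II.* For $t\in[0,\pi/2]$, define

$$U_t=u+h(1-\cos t)q,\qquad V_t=v+h(1-\sin t)p.$$

Let $(u_t,v_t)$ be the Moreau pair of $U_t+V_t$, and let

$$d_t=(\cos t)u_t+(\sin t)v_t.$$

The *candidates* are $u$, $v$ and the vectors $d_t$, for $t$ in a mesh of $[0,\pi/2]$ with $O(\Lambda)$ points and spacing at most $1/\Lambda$. Return a nonzero candidate of greatest rate.

**Remark.** The Moreau pairs of the candidates are already known, so the algorithm uses $O(\Lambda^3)$ projections in all. For fixed rational $\Lambda$, and a mesh whose points have rational sines and cosines, it runs in polynomial time on rational instances.

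### 4.2 The quality of the direction

Moreau's theorem, applied to the selected step of Part I, gives

$$u,q\in K,\qquad v,p\in K^\circ,\qquad\langle p,u\rangle=\langle q,v\rangle=0. \tag{3}$$

We first analyze Part II when these vectors satisfy the optimality conditions of the relaxation exactly.

**Lemma 4.1** *Suppose that (3) holds and that $a=p+g$ and $b=q-g$, where $g=u-v$. Then $S\le\|g\|$. There is an absolute constant $C_1$ such that, if $\Lambda$ is large, $g\ne0$ and $\|a-b\|\le(\Lambda+1)\|g\|$, then some candidate has rate at least*

$$\big(\tfrac12+A\Lambda^{-2}-C_1\Lambda^{-3}\big)^{1/2}\|g\|.$$

**Proof** If $d$ has Moreau pair $(u',v')$, then (3) gives $\phi(d)\le\langle g,u'-v'\rangle\le\|g\|\|d\|$. Thus $S\le\|g\|$.

For the second assertion we may scale so that $\|g\|=1$. Put $\delta=-\langle u,v\rangle\ge0$ and $\nu=-\langle p,q\rangle\ge0$. Since $p-q=a-b-2g$,

$$\|p\|,\|q\|\le\|p-q\|\le\Lambda+3,\qquad4\nu\le\|p-q\|^2\le(\Lambda+3)^2. \tag{4}$$

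We have $\phi(u)=\|u\|^2+\delta$, $\phi(v)=\|v\|^2+\delta$ and $\|u\|^2+\|v\|^2=1-2\delta$. The longer of $u$ and $v$ therefore has a positive rate whose square is at least

$$\max\{\|u\|^2,\|v\|^2\}+2\delta=\tfrac12+\delta+\tfrac12\big|\|u\|^2-\|v\|^2\big|.$$

This proves the lemma unless

$$\delta+\tfrac12\big|\|u\|^2-\|v\|^2\big|<A\Lambda^{-2}-C_1\Lambda^{-3}, \tag{5}$$

which we now assume. In particular, $\|u\|^2$ and $\|v\|^2$ are both $\frac12+O(\Lambda^{-2})$. None of the implied constants below depends on $C_1$.

By (3), $U_t\in K$, $V_t\in K^\circ$ and

$$-\langle U_t,V_t\rangle=\delta+\nu h^2(1-\cos t)(1-\sin t)=O(\Lambda^{-2}). \tag{6}$$

Lemma 2.3 and (4) show that $\|u_t-u\|$ and $\|v_t-v\|$ are $O(1/\Lambda)$. Define the losses

$$\xi(t)=-\langle p,u_t\rangle,\qquad\eta(t)=-\langle q,v_t\rangle.$$

They are $O(1)$, by (3) and (4). They also have Lipschitz constants $O(1)$, because projections are nonexpansive and $U_t+V_t$ moves at speed $O(1/\Lambda)$. The Moreau pair of $d_t$ is $((\cos t)u_t,(\sin t)v_t)$, so

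$$\|d_t\|^2=\tfrac12+O(1/\Lambda),\qquad\phi(d_t)=\omega(t)+O(1/\Lambda), \tag{7}$$

where $\omega(t)=(\frac12-\xi(t))\cos t+(\frac12-\eta(t))\sin t$.

To bound the losses on average, consider

$$\Gamma(t)\stackrel{\rm def}{=}\tfrac12\|U_t\|^2-\tfrac12\|u_t\|^2.$$

Since $\|u_t\|$ is the distance from $U_t+V_t$ to $K^\circ$, we have $\Gamma(t)\ge0$. Moreover,

$$\langle U_t,U_t+V_t\rangle\le\langle U_t,u_t\rangle\le\tfrac12\|U_t\|^2+\tfrac12\|u_t\|^2,$$

so $\Gamma(t)\le-\langle U_t,V_t\rangle$. By (6), $\Gamma(0)\le\delta$. Differentiating, and using $U_t-u_t=v_t-V_t$, we find

$$\begin{aligned}\Gamma'(t)&=h\sin t\,\langle U_t-u_t,q\rangle+h\cos t\,\langle u_t,p\rangle\\&=-h\big(\xi(t)\cos t+\eta(t)\sin t\big)+\nu h^2(1-\sin t)\sin t.\end{aligned}$$

The integral of $(1-\sin t)\sin t$ over $[0,\pi/2]$ is $A$. Hence, by (4) and (5),

$$\int_0^{\pi/2}\big(\xi(t)\cos t+\eta(t)\sin t\big)\,dt\le\frac\delta h+\nu hA\le A-\frac{C_1}{2\Lambda}+O(1/\Lambda).$$

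As $1-A=\pi/4$, the mean of $\omega$ on $[0,\pi/2]$ is at least $\frac12+C_1/(\pi\Lambda)-O(1/\Lambda)$. The function $\omega$ has Lipschitz constant $O(1)$, so a bound of the same form holds at some mesh point $t$. By (7), there is an absolute constant $C_2$ such that, at this point,

$$\phi(d_t)\ge\frac12+\frac{C_1/\pi-C_2}{\Lambda},\qquad\|d_t\|^2\le\frac12+\frac{C_2}{\Lambda}.$$

If $C_1$ is chosen large enough, the rate of $d_t$ is at least $(\frac12+1/\Lambda)^{1/2}$, which exceeds the required bound. □

**Theorem 4.2** *There is an absolute constant $C$ such that, for large $\Lambda$ and every instance in $\mathcal C(\Lambda)$, Algorithm 1 returns a direction of quality at least*

$$\big(\tfrac12+A\Lambda^{-2}-C\Lambda^{-3}\big)^{1/2}.$$

**Proof** Part I is the projected gradient method, with step size $\frac12$, for maximizing

$$F(u,v)=\langle a,u\rangle+\langle b,v\rangle-\tfrac12\|u-v\|^2$$

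over $K\times K^\circ$. This function is concave and its gradient has Lipschitz constant 2. By homogeneity, $R$ times a solution of the relaxation is a maximizer, and its norm is at most $R$.

The standard estimate [3, Theorem 3.1] therefore bounds the optimality gap after $k$ steps by $R^2/k$. Each step increases $F$ by at least its squared length, so one of the next $k$ steps has length at most $R/k$. For the selected step, put $e=(u-u^j)+(v-v^j)$. Proposition 2.2 gives

$$\|e\|\le\sqrt2R/k\le2S\Lambda^{-3}.$$

With $g=u-v$, the definitions of $p$ and $q$ give $a-e=p+g$ and $b-e=q-g$. We apply Lemma 4.1 to the vectors $a-e$ and $b-e$. This replacement leaves $a-b$ unchanged and changes $\phi(d)$ to $\phi(d)-\langle e,d\rangle$. The first assertion of the lemma gives $\|g\|\ge S-\|e\|$. For large $\Lambda$ it follows that $g\ne0$ and $\|a-b\|\le\Lambda S\le(\Lambda+1)\|g\|$.

Let $\rho_1<1$ be the square root in Lemma 4.1. For the original instance, some candidate has rate at least

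$$\rho_1\|g\|-\|e\|\ge(\rho_1-4\Lambda^{-3})S.$$

The theorem follows. □

### 4.3 An example

We finish by showing that the constant $A$ cannot be increased. The example is a cone on which the two losses, suitably scaled, stay on the far side of a quarter circle. The area between that arc and the axes, which is $A$, determines how far the relaxed pair is from being orthogonal.

**Theorem 4.3** *There is an absolute constant $C$ such that, for every large $\Lambda$, the quality*

$$\big(\tfrac12+A\Lambda^{-2}+C\Lambda^{-3}\big)^{1/2}$$

*is out of reach on $\mathcal C(\Lambda)$.*

**Proof** Let $\lambda=\lfloor\Lambda/\sqrt2\rfloor-1$. The function

$$Y(\xi)=1-\sqrt{1-(1-\xi)^2}$$

decreases from 1 to 0 on $[0,1]$ and has integral $A$. Put $Y_j=\lceil\lambda Y(j/\lambda)\rceil/\lambda$ for $j=0,\dots,\lambda-1$.

Let $H$ be the continuous function on $[0,\infty)$ with $H(0)=0$, derivative $Y_j/\lambda$ on $(j/\lambda^2,(j+1)/\lambda^2)$, and derivative zero beyond $1/\lambda$. It is concave and nondecreasing, and its maximum $\delta$ satisfies

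$$\delta=\lambda^{-3}\sum_jY_j\le A\lambda^{-2}+2\lambda^{-3}. \tag{8}$$

Let $K_0\subset\mathbb R^3$ be generated by $(0,-1,0)$, $(0,0,1)$ and the points $(1,H(t),t)$ with $t=j/\lambda^2$, $j=0,\dots,\lambda$. This cone is rational, and its section at $u_1=1$ is given by $u_3\ge0$ and $u_2\le H(u_3)$. Take

$$a=(1,0,-\lambda),\qquad b=(0,1,\lambda).$$

We claim that $S_0\le1$. Let $(u,v)$ be the Moreau pair of $d$. Then $u_1,u_3,v_2\ge0$, $v_3\le0$ and

$$\phi_0(d)=(u_1-\lambda u_3)+(v_2+\lambda v_3).$$

If $u_1=0$ or $v_2=0$, this is at most $\max\{u_1,v_2\}\le\|d\|$. Otherwise put $t=u_3/u_1$ and $s=-v_3/v_2$. For $t'>t$,

$$\langle v,(1,H(t'),t')\rangle\le0=\langle v,u/u_1\rangle\le\langle v,(1,H(t),t)\rangle,$$

so $s$ is at least the right derivative of $H$ at $t$. If $\lambda t<1$, this implies $\lambda s\ge Y(\lambda t)$. Whether or not $\lambda t<1$, we conclude that

$$(1-\lambda t)_+^2+(1-\lambda s)_+^2\le1.$$

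By the Cauchy–Schwarz inequality,

$$\phi_0(d)=u_1(1-\lambda t)+v_2(1-\lambda s)\le(u_1^2+v_2^2)^{1/2}\le\|d\|,$$

which proves the claim.

For the relaxation, take $u_0=(1,0,0)\in K_0$ and $v_0=(-\delta,1,0)\in K_0^\circ$. Then $\langle a,u_0\rangle+\langle b,v_0\rangle=2$ and $D(u_0,v_0)^2=2+2\delta+\delta^2$. By (8),

$$R_0^{-2}\le\frac12+\frac\delta2+\frac{\delta^2}4\le\frac12+\frac A{\Lambda^2}+O(\Lambda^{-3}).$$

Since $\|a-b\|^2=2+4\lambda^2$, we also have, for large $\Lambda$,

$$\|a-b\|/R_0\le\sqrt2\lambda+O(1/\lambda)<\Lambda.$$

Choose rational numbers $s_1>1$ and $s_2<R_0$ so close to these limits that $s_1<s_2$, $\|a-b\|\le\Lambda s_2$ and $(s_1/s_2)^2<R_0^{-2}+\Lambda^{-3}$. Lifting preserves $\|a-b\|$ and the Euclidean metric, so every lift of slope at least $s_2$ belongs to $\mathcal C(\Lambda)$. Theorem 3.3 completes the proof. □
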